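\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\Cov}{Cov}

\title{The storage capacity of the Gaussian perceptron:\\
an exact formula for every set of unit weight vectors}
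\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of the perceptron is known for spherical weights, and for binary
weights it was recently settled by verifying the numerical conditions of
Ding--Sun and Huang. These arguments depend on the particular set of weights.
We determine the capacity for Gaussian patterns, at every fixed margin and up
to an error $o(N)$, when the weights range over an \emph{arbitrary} closed
subset $T$ of the unit sphere of $\R^N$. No convexity, symmetry or product
structure is assumed. In particular, every such set has a sharp threshold on
the scale $N$.

The formula sees $T$ only through a linear problem. A player observes Gaussian
vectors one at a time and finally selects a point of $T$. Correlation with each
vector is rewarded, and the reward is larger if the point was predicted
accurately before that vector appeared. As the number of rounds grows, the
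value converges to the capacity, uniformly in $T$. A formula of the same kind
gives the optimum over $T$ of any bounded Lipschitz loss, at bounded pattern
density. The proof cuts a fine net of $T$ into boundedly many pieces on which
the Parisi recursion is nearly smooth, and constructs a potential that is
nearly conserved as patterns are added.
\end{abstract}

\section{Introduction}

Fix a margin $\kappa\in\R$ and a nonempty closed set $T\subset S^{N-1}$ of
admissible weights. Given independent standard Gaussian patterns
$g^1,g^2,\ldots\in\R^N$, put
\[
 M_\kappa(T)=\max\bigl\{M:\text{ some }x\in T\text{ has }
 \ip{g^a}{x}\ge\kappa\text{ for all }a\le M\bigr\}.
\]
The ratio $M_\kappa(T)/N$ is the capacity. The problem is to understand how it
depends on the constraint $T$.

Two sets have received most of the attention. For the sphere the capacity at
$\kappa=0$ is $2$ \cite{cover}, and Gardner's formula \cite{gardner} was proved
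for $\kappa\ge0$ using convexity \cite{st,stojnic}. For the cube
$\{\pm N^{-1/2}\}^N$ at $\kappa=0$, Krauth and M\'ezard \cite{km} predicted
$\alpha_\star\approx0.833$. Ding and Sun \cite{ds} and Huang \cite{huang}
reduced the two bounds to numerical conditions, sharpness of the threshold was
proved in \cite{xu,ns}, and Shmalo \cite{shmalo} gave a computer-assisted
verification of the conditions. Variational formulas for the free energy with
bounded potentials have since been obtained on the cube and on the sphere
\cite{oai1,oai2}. For general $T$, Gordon's inequality \cite{gordon} bounds the
capacity in terms of the Gaussian width, and \cite{ccm} gives a
replica-symmetric upper bound on the free energy for any reference measure. We
know of no earlier exact formula in this generality.

Our formula has two ingredients. The first depends only on $T$. Let
$\xi_1,\ldots,\xi_n$ be independent standard Gaussian vectors in $\R^N$. An
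\emph{$n$-round strategy} on $T$ consists of a point $x\in T$, chosen after all
of them are seen, and predictions $m_0,\ldots,m_{n-1}\in\R^N$, where $m_i$
depends only on $\xi_1,\ldots,\xi_i$. All choices may use an independent random
seed. The \emph{profile} of the strategy is the random measure on $[0,1]$
\[
 \fa=\frac1N\sum_{i=1}^n\ip{x}{\xi_i}^2\,\delta_{\rho_i},
 \qquad \rho_i=\min\{1,|x-m_{i-1}|^2\}.
\]

The second ingredient depends only on $\kappa$. Let $\cZ$ be the class of
continuous concave nondecreasing functions $Z:[0,1]\to(0,\infty)$, and let $B$
be a real Brownian motion. For a square-integrable variable
$D=\E D+\int_0^1d_t\dd B_t$ set
\begin{equation}\label{eq:norm}
 \|D\|_Z^2=\frac{(\E D)^2}{Z(1)}+\int_0^1\frac{\E d_t^2}{Z(1-t)}\dd t .
\end{equation}
The price of one pattern, and the number of patterns that a measure $a$ can pay
for, are
\[
 \sP_\kappa(Z)=\inf\bigl\{\|D\|_Z^2:\ B_1+D\ge\kappa\text{ a.s.}\bigr\},
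 \qquad
 \sC_\kappa(a)=\inf_{Z\in\cZ}\frac1{\sP_\kappa(Z)}\int\frac{\dd a}{Z}.
\]
Define $\alpha_n(T)=\sup\E\,\sC_\kappa(\fa)$, the supremum being over $n$-round
strategies on $T$. It is nondecreasing in $n$.

\begin{theorem}\label{thm:main}
For every $\kappa\in\R$ and $\varepsilon>0$ there is $n_0$ such that, for each
fixed $n\ge n_0$,
\[
 \lim_{N\to\infty}\ \sup_T\
 \PP\Bigl(\Bigl|\frac{M_\kappa(T)}N-\alpha_n(T)\Bigr|>\varepsilon\Bigr)=0 .
\]
The supremum is over all nonempty closed $T\subset S^{N-1}$.
\end{theorem}

\begin{remark}[Scope]
The patterns are Gaussian and the error is additive on the scale $N$. We give
no bound on $n_0$. The answer is a variational formula, and we do not evaluate
it on the cube. For that set, the theorem and \cite{shmalo} together show that
the value at $\kappa=0$ is $\alpha_\star$. Our proof uses neither
\cite{shmalo} nor any numerical computation.
\end{remark}

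The closest predecessor of the formula is the work of Zhang and Sun \cite{zs}
on algorithms for the cube. They describe a pattern by a correction $D$ with
$B_1+D\ge0$, and show that restricting their variational problem to concave
tests produces the Krauth--M\'ezard value. Our functional $\sP_\kappa$ follows
their description. Maximization over strategies is modelled on Mourrat's
un-inverted Parisi formula \cite{mourrat2}. Enriching the model by an external
hierarchical field, and evaluating it at an extremal field, comes from
\cite{mourrat1}. Three difficulties are specific to a general set.

First, the free energy of $T$ in an external field can have corners, at which
several phases coexist. For centered Ising spins, convexity in the field
provides the needed control \cite{cim}, but a union of two unrelated sets can
already have a corner. We observe that the field in the Parisi recursion is
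strongly log-concave once the selected point $x$ is fixed. The phase is
therefore a function of $x$, and corners can be removed by a partition of
bounded size (\S\ref{sec:field}). On each piece the effect of a new pattern can
be computed directly, without an ultrametricity theorem (\S\ref{sec:cavity}).

Second, there is no way to add a coordinate to a general set, so the usual
cavity argument in $N$ is unavailable. We add only patterns, in small batches.
Each batch creates new phases and forces a new partition, and the loss from
this must be small compared with the size of the batch. We obtain this from
convexity: the relevant objective is convex in the reciprocal $1/Z$
(\S\ref{sec:potential}). The resulting potential is identified with the value
of the prediction problem in \S\ref{sec:strategies}.

Third, these arguments leave $o(N)$ constraints violated, and in a general set
one cannot repair them by local moves. We instead produce exponentially many
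separated approximate solutions, and show that a small resampling of the
patterns makes one of them exact (\S\ref{sec:exact}).

\section{The statements being proved}\label{sec:statements}

Theorem~\ref{thm:main} is deduced from a formula for ground states. For a
bounded Lipschitz $f:\R\to\R$ and $\alpha\ge0$, let
\[
 V(Z)=\sup_D\Bigl\{\E f(B_1+D)-\tfrac12\|D\|_Z^2\Bigr\},
 \qquad
 \sE_\alpha(a)=\inf_{Z\in\cZ}\Bigl\{\frac12\int\frac{\dd a}Z+\alpha V(Z)\Bigr\}.
\]
Throughout, ``with high probability'' means with probability tending to one as
$N\to\infty$, uniformly in $T$, with all other parameters fixed.

\begin{theorem}\label{thm:energy}
Let $f$ be bounded and Lipschitz, and let $\bar\alpha,\varepsilon>0$. For
$\alpha=M/N\le\bar\alpha$ put
$\mathrm{OPT}=N^{-1}\max_{x\in T}\sum_{a\le M}f(\ip{g^a}x)$. There is $n_0$
such that, for each fixed $n\ge n_0$, with high probability
\[
 \bigl|\mathrm{OPT}-\sup\E\,\sE_\alpha(\fa)\bigr|\le\varepsilon,
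\]
where the supremum is over $n$-round strategies on $T$. Moreover, fix any $n$
and $c>0$. If some $n$-round strategy has $\PP(\sE_\alpha(\fa)\ge e)\ge c$,
then $\mathrm{OPT}\ge e-\varepsilon$ with high probability.
\end{theorem}

Multiplying $f$ by a positive constant multiplies $\mathrm{OPT}$ and
$\sE_\alpha$ by that constant. We therefore assume that $|f|\le1$ and that $f$
is $1$-Lipschitz. Then $|V|\le1$ and $|\sE_\alpha|\le\alpha$. The mass of a
profile is at most $\|(\xi_1,\ldots,\xi_n)\|_{\rm op}^2/N$, which tends to one
in $L^1$. We also use \eqref{eq:norm} and $V$ for functions $Z$ that vanish at
$0$. Write $\E_\zeta X=\zeta^{-1}\log\E e^{\zeta X}$, with $\E_0=\E$, and
$d_\kappa^2=\E(\kappa-B_1)_+^2$. Note that
\begin{equation}\label{eq:price}
 \sP_\kappa(Z)\ge d_\kappa^2/Z(1),\qquad
 \sC_\kappa(a)\le a([0,1])/d_\kappa^2,\qquad
 \sP_{\kappa+\mu}\le(1+\mu/d_\kappa)^2\,\sP_\kappa\quad(\mu\ge0).
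\end{equation}
These follow respectively from $Z\le Z(1)$, from the choice $Z\equiv1$, and
from adding $\mu$ to $D$.

\begin{lemma}[The one-dimensional functionals]\label{lem:oneD}
\leavevmode
\begin{enumerate}
\item[(i)] $V$ is nondecreasing in $Z$ and convex in $1/Z$, and
$V(Z+c)\le V(Z)+c/2$ for $c>0$.
\item[(ii)] Let $Z$ be concave and piecewise linear, with positive slopes and
$Z(0)=0$. Let $\psi$ solve
$\partial_\rho\psi=\frac12(\psi_{yy}+Z'(\rho)\psi_y^2)$, $\psi(0,\cdot)=f$.
Then $V(Z)=\psi(1,0)$. For $\rho'\le\rho$, $\zeta\ge0$ and $z$ standard
Gaussian,
\begin{equation}\label{eq:psi}
 \bigl|\psi(\rho,y)-\E_\zeta\psi(\rho',y+\sqrt{\rho-\rho'}\,z)\bigr|
 \le\frac12\int_{\rho'}^\rho|Z'-\zeta| .
\end{equation}
\item[(iii)] On measures of mass at most $2$ with the weak topology,
$\sC_\kappa(a)$ is continuous in $a$ and $\sE_\alpha(a)$ is continuous in
$(\alpha,a)$.
\end{enumerate}
\end{lemma}

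\begin{proof}
(i) The first two claims are clear from the definition. For the third, split
$D=D_1+D_2$ by multiplying its mean and its integrand by the corresponding
values of $Z/(Z+c)$ and $c/(Z+c)$. Then
$\|D\|_{Z+c}^2=\|D_1\|_Z^2+\E D_2^2/c$, and $\E|D_2|\le c/2+\E D_2^2/(2c)$.

(ii) The solution is given by iterated Cole--Hopf transforms, so
$|\psi|,|\psi_y|\le1$. The maximum principle then gives \eqref{eq:psi}. By
It\^o's formula, as in \cite{ac},
\[
 \psi(1,0)=\max_u\E\Bigl[f\Bigl(B_1+\int_0^1Z'(1-t)u_t\dd t\Bigr)
 -\frac12\int_0^1Z'(1-t)u_t^2\dd t\Bigr]
\]
over adapted $u$, and the optimal control $u=\psi_y$ is a martingale. For a
martingale $u$, the drift equals $D=Z(1)u_0+\int Z(1-t)\dd u_t$ and the cost
equals $\frac12\|D\|_Z^2$. Every $D$ of finite norm arises in this way.

(iii) Put $Z_h(\rho)=Z(h+(1-h)\rho)\ge Z(\rho)$. Given $D$, let $\widetilde D$
be the same functional of $\widetilde B_t=B_{(1-h)t}/\sqrt{1-h}$. Then
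$\|\widetilde D\|_Z=\|D\|_{Z_h}$ and $\E|B_1-\widetilde B_1|\le\sqrt{2h}$. Hence
$V(Z_h+h)\le V(Z)+\sqrt{2h}+h/2$. By concavity, $1/(Z_h+h)$ is bounded by
$h^{-1}$ and is $h^{-2}$-Lipschitz. Thus $\sE$ is a locally uniform limit of
infima of equicontinuous families, and is continuous.

For $\sC_\kappa$ normalize $Z(1)=1$, so that $Z(\rho)\ge\rho$ and $1/Z_h$ obeys
the same two bounds. It suffices to show that
$\sP_\kappa(Z)^{1/2}\le\sP_\kappa(Z_h)^{1/2}+o(1)$ as $h\to0$, uniformly in
$Z$. Let $A=\{B_1-B_{1-h}\ge-h^{1/4}\}$, and let $u$ be the F\"ollmer drift on
$[1-h,1]$ that conditions this increment on $A$. It is a martingale with
$\E\int u_t^2\dd t=-2\log\PP(A)$; see \cite{lehec}. For $D'=\int u_t\dd t$, the
computation in (ii) and $Z(\rho)\ge\rho$ give
$\|D'\|_Z^2\le-2\log\PP(A)=o(1)$. If $B_1+D\ge\kappa$, then
$\sqrt{1-h}\,\widetilde D+h^{1/4}+h|\kappa|+D'$ satisfies the same constraint.
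The triangle inequality concludes the proof.
\end{proof}

\begin{remark}[The sphere]
If $\rho_i\le\rho<1$, then $x$ is within $\sqrt\rho$ of a vector independent of
$\xi_i,\ldots,\xi_n$. So every profile has $\fa([0,\rho])\le\rho+o(1)$ with high
probability. On the sphere, taking $x$ proportional to $\sum_i\xi_i$ gives
Lebesgue measure in the limit. The spherical capacity is therefore
$\sC_\kappa(\mathrm{Leb})$ at every margin. For $\kappa=0$, the choice
$D=(-B_1)_+$ has $\E D^2=\frac12$ and $\E d_t^2\le\frac12$, so
$\sP_0(Z)\le\frac12\int_0^1\dd\rho/Z$. With \eqref{eq:price} this gives
$\sC_0(\mathrm{Leb})=2$, which is Cover's value.
\end{remark}

\section{The weight set in a Gaussian field}\label{sec:field}

In \S\S\ref{sec:field}--\ref{sec:strategies}, $T$ is finite with
$\log|T|\le HN$, and $\beta\ge\max(H,1)$. A \emph{score} is a function
$b:T\to[-\bar\alpha N,\bar\alpha N]$.

Fix amplitudes $s_1,\ldots,s_k>0$ and levels
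$0=\zeta_0<\zeta_1<\cdots<\zeta_k<\zeta_{k+1}=\beta$. Put $\lambda_j=1/\zeta_j$
and $\omega=(s,\lambda)\in\R^{2k}$. For nonempty $S\subset T$, the Parisi
recursion is
\[
 \Phi_k(h)=\frac1\beta\log\sum_{x\in S}e^{\beta(b(x)+\ip hx)},\qquad
 \Phi_t(h)=\E_{\zeta_j}\Phi_j\bigl(h+s_j\sqrt{N(j-t)}\,z\bigr)
 \quad(j-1\le t\le j),
\]
with $z$ standard Gaussian in $\R^N$. Each $\Phi_t$ is convex and
$1$-Lipschitz. Set
\[
 F(\omega)=F_{S,b}(\omega)=\Phi_0(0)/N,\qquad
 \widetilde F=F-\tfrac12\textstyle\sum_j\zeta_js_j^2 .
\]

Let $W$ be a Brownian motion in $\R^N$ with filtration $(\cF_t)$. It\^o's
formula gives the control representation
\[
 \Phi_0(0)=\max_u\E\Bigl[\Phi_k\Bigl(\sqrt N\!\int s\dd W
 +N\!\int\zeta s^2u_t\dd t\Bigr)-\frac N2\int\zeta s^2|u_t|^2\dd t\Bigr],
\]
where $s$ and $\zeta$ equal $s_j$ and $\zeta_j$ on $(j-1,j]$. Inserting the
Gibbs variational principle for $\Phi_k$ and using $|x|=1$, we get
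\begin{equation}\label{eq:control}
 \widetilde F=\max_{x,u}\Bigl\{\frac{\E b(x)}N+\frac{\ent(x\mid W)}{\beta N}
 +\sum_j\Bigl(\frac{s_j}{\sqrt N}\E\ip x{W_j-W_{j-1}}
 -\frac{\zeta_js_j^2}2\int_{j-1}^j\E|x-u_t|^2\dd t\Bigr)\Bigr\}.
\end{equation}
Here $x$ is $S$-valued, $u$ is adapted, and $\ent$ is Shannon entropy. We may
allow an independent seed, conditioning the entropy on it. The formula also
holds when levels coincide.

The optimum is the \emph{Gibbs strategy}. It runs
$\mathrm dh_t=\sqrt Ns\dd W_t+N\zeta s^2m_t\dd t$ from $h_0=0$, with
$u_t=m_t=\nabla\Phi_t(h_t)$, and samples $x$ with weights
$e^{\beta(b(x)+\ip{h_k}x)}$. Call its law $Q$. Then $m_t=\E[x\mid\cF_t]$. Put
\begin{gather*}
 \chi_j=\frac{\E\ip x{W_j-W_{j-1}}}{\sqrt N},\qquad
 \varrho_j=\E|x-m_j|^2,\qquad
 \bar\varrho_j=\int_{j-1}^j\E|x-m_t|^2\dd t,\\
 I_j=\sum_{i=j}^k(\zeta_{i+1}-\zeta_i)\varrho_i,\qquad
 Z^\omega(\rho)=\min_{1\le j\le k+1}(I_j+\zeta_j\rho).
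\end{gather*}
By convention $\varrho_j=1$ for $j\le0$ and $\varrho_j=0$ for $j>k$. The
function $Z^\omega$ has slope $\zeta_j$ on $[\varrho_j,\varrho_{j-1}]$, an
interval that contains $\bar\varrho_j$.

Two bounds will be used repeatedly. If $b=0$ and all levels equal $\beta$, then
$\widetilde F\le H/\beta$. Test \eqref{eq:control} in that case with our Gibbs
strategy and optimize over the amplitudes. This gives
\begin{equation}\label{eq:entropy}
 \textstyle\sum_j\chi_j^2/\bar\varrho_j\le2H,
\end{equation}
with $0/0=0$. Next let $\Sigma_t=\Cov(x\mid\cF_t)$. Differentiating the
recursion gives
$\nabla^2\Phi_t=\E[\nabla^2\Phi_j\mid\cF_t]+\zeta_j\Cov(m_j\mid\cF_t)$, so
$\nabla^2\Phi_t\succeq\zeta_1\Sigma_t$ by induction. Since
$\mathrm dm_t=\sqrt Ns\nabla^2\Phi_t\dd W_t$ and $|m_t|\le1$,
\begin{equation}\label{eq:cov}
 \int_0^k\E\|\Sigma_t\|_{\rm F}^2\dd t\le\frac1{N\zeta_1^2\min_js_j^2}.
\end{equation}
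This is the analogue of a covariance estimate in stochastic localization
\cite{eldan}.

Write $z_j=(h_j-h_{j-1})/(\sqrt Ns_j)$, and abbreviate $\Phi_j(h_j)$ to
$\Phi_j$. Relative to Gaussian times counting measure, $(z,x)$ has $Q$-density
\begin{equation}\label{eq:density}
 \exp\Bigl\{\beta b(x)+\beta\ip{h_k}x
 -\sum_{j=0}^k(\zeta_{j+1}-\zeta_j)\Phi_j\Bigr\}.
\end{equation}
Define a random vector in $\R^{2k}$, and a norm on increments of $\omega$, by
\[
 \Xi=\Bigl(\frac{\ip{z_j}x}{\sqrt N},\
 -\frac{\zeta_j(\Phi_j-\Phi_{j-1})}N\Bigr)_{j\le k},\qquad
 \|(\dot s,\dot\lambda)\|_\omega
 =|\dot s|+\sum_{j=1}^k|\zeta_j\dot\lambda_j-\zeta_{j+1}\dot\lambda_{j+1}|,
\]
where $\dot\lambda_{k+1}=0$.

\begin{lemma}[Change of parameters]\label{lem:change}
Let $S'\subset S$ be nonempty, and put $y_x=\E_Q[\Xi\mid x]$, computed for $S$
at $\omega$. For all admissible $\omega'$ and all events
$A\subset\{x\in S'\}$ determined by $(z,x)$,
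\begin{align}
 F_{S'}(\omega')&\ge F_S(\omega)+\E_Q[\Xi\mid A]\cdot(\omega'-\omega)
   +\lambda_1'N^{-1}\log Q(A),\label{eq:below}\\
 F_{S'}(\omega')&\le F_S(\omega)+\max_{x\in S'}y_x\cdot(\omega'-\omega)
   +C_0\|\omega'-\omega\|_\omega^2 .\label{eq:above}
\end{align}
Also $|y_x\cdot v|\le C_0\|v\|_\omega$ for all $v$. The constant $C_0$ depends
only on $\beta$ and an upper bound for $|s|$, and not on $k$.
\end{lemma}

\begin{proof}
Put $Y=\Xi\cdot(\omega'-\omega)$. Apply the Gibbs variational principle at each
step of the recursion for $(S',\omega')$, and then change the reference measure
to $Q$. This gives
\[
 F_{S'}(\omega')=F_S(\omega)
 +\max_{Q'}\Bigl\{\E_{Q'}Y-\frac1N\sum_{j=1}^{k+1}\lambda_j'\KL_j(Q'\,\|\,Q)\Bigr\}.
\]
Here $Q'$ is carried by $\{x\in S'\}$, and the $\KL_j$ are the chain-rule terms
of relative entropy in the order $z_1,\ldots,z_k,x$. The sum lies between
$\beta^{-1}\KL(Q'\|Q)$ and $\lambda_1'\KL(Q'\|Q)$. Taking $Q'=Q(\cdot\mid A)$
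proves \eqref{eq:below}. In the other direction,
\[
 F_{S'}(\omega')\le F_S(\omega)
 +(\beta N)^{-1}\log\E_Q[\mathbf 1_{x\in S'}e^{\beta NY}].
\]

For fixed $x$, the exponent in \eqref{eq:density} is concave in $z$, with
gradient of norm at most $2\beta|s|\sqrt N$. Thus $Q(\cdot\mid x)$ is strongly
log-concave and satisfies the Gaussian concentration inequality. By the
transport and logarithmic Sobolev inequalities, it is also within Wasserstein
distance $2\beta|s|\sqrt N$ of the standard Gaussian law; see \cite{ledoux}.
Each $\Phi_j$ is $|s|\sqrt N$-Lipschitz in $z$, and its Gaussian mean is within
$\beta|s|^2N/2$ of $\Phi_0$. Summation by parts now shows that $NY$ is
$(1+|s|)\sqrt N\|\omega'-\omega\|_\omega$-Lipschitz in $z$, and that
$|\E_Q[Y\mid x]|\le C_0\|\omega'-\omega\|_\omega$. Concentration given $x$
yields \eqref{eq:above}.
\end{proof}

By \eqref{eq:below}, $F$ is convex with $\nabla F=\E_Q\Xi$. The same inequality
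shows that every partition of $S$ into at most $N$ parts has a part $S'$ with
\begin{equation}\label{eq:part}
 F_{S'}(\omega)\ge F_S(\omega)-\lambda_1N^{-1}\log N .
\end{equation}
It\^o's formula gives
\begin{equation}\label{eq:ito}
 \Phi_j-\Phi_{j-1}=\sqrt Ns_j\int_{j-1}^j\ip{m_t}{\mathrm dW_t}
 +\frac{N\zeta_js_j^2}2\int_{j-1}^j|m_t|^2\dd t .
\end{equation}
Together with Gaussian integration by parts in \eqref{eq:density}, this yields
\begin{equation}\label{eq:grad}
 \partial_{s_j}F=s_j(\zeta_j+I_j),\qquad
 \partial_{\lambda_j}F=-\tfrac12\zeta_j^2s_j^2(1-\bar\varrho_j),\qquad
 \chi_j=s_j(I_j+\zeta_j\bar\varrho_j)=s_jZ^\omega(\bar\varrho_j).
\end{equation}
In particular, $\omega$ and $\nabla F(\omega)$ determine $Z^\omega$.

Fix compact sets $\Omega\subset\operatorname{int}\Omega^+$ of admissible
parameters. Constants denoted $C_\Omega$ may depend on these sets, and hence on
$k$. Call $S$ \emph{$\iota$-regular} for $b$ if
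\begin{equation}\label{eq:regular}
 F(\omega')\le F(\omega)+\nabla F(\omega)\cdot(\omega'-\omega)
 +C_0\|\omega'-\omega\|_\omega^2+\iota
 \qquad(\omega\in\Omega,\ \omega'\in\Omega^+).
\end{equation}
Combined with convexity, this implies
\begin{equation}\label{eq:lip}
 |\nabla F(\omega)-\nabla F(\omega')|\le C_\Omega(|\omega-\omega'|+\sqrt\iota)
 \qquad(\omega,\omega'\in\Omega).
\end{equation}

\begin{lemma}[Regular partition]\label{lem:partition}
For every $\iota>0$ there is $K$, independent of $N$, $T$ and $b$, such that
$T$ has a partition into at most $K$ sets that are $\iota$-regular for $b$.
\end{lemma}

\begin{proof}
Fix a finite $\iota'$-net of $\Omega$. Split a set $S$ according to the values
of $y_x$ at all net points, to precision $\iota'$. This creates boundedly many
parts. Keep a part $S'$ if $F_{S'}\ge F_S-\iota'$ at every net point, and
otherwise split it again by the same rule. The sum of $F$ over the net is
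bounded, is monotone in the set, and drops by $\iota'$ before each further
split. Starting from $T$, the process therefore stops at bounded depth.

For a part that is kept, \eqref{eq:above} gives \eqref{eq:regular} at net
points, with error $C_\Omega\iota'$ and with some bounded vector $y$ in place of
$\nabla F$. Since $F$ is Lipschitz, the same holds throughout $\Omega$.
Convexity then forces $|y-\nabla F(\omega)|\le C_\Omega\sqrt{\iota'}$. Take
$\iota'$ small enough.
\end{proof}

\begin{lemma}[One phase on each piece]\label{lem:phase}
Let $S$ be $\iota$-regular for $b$, and let $\|b'-b\|_\infty\le\delta N$, where
$\iota\le\delta$ and $\delta$ is small. Use primes for the objects built from
$b'$. For $\omega\in\Omega$ and large $N$,
\[
 |\nabla F'(\omega)-\nabla F(\omega)|\le C_\Omega\sqrt\delta,\qquad
 Q'\bigl(|\Xi'-\nabla F(\omega)|>C_\Omega\sqrt\delta\bigr)\le4k/N .
\]
Consequently, with $Q'$-probability $1-o(1)$, for all $j$,
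\begin{equation}\label{eq:average}
 \Bigl|\int_{j-1}^j(1-|m_t'|^2)\dd t-\bar\varrho_j\Bigr|\le C_\Omega\sqrt\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be a signed coordinate vector. Since $|F'-F|\le\delta$,
\[
 F'(\omega+\sqrt\delta\,v)
 \le F'(\omega)+\sqrt\delta\,v\cdot\nabla F(\omega)+C_\Omega\delta .
\]
Convexity gives the first claim. If the event
$A=\{v\cdot(\Xi'-\nabla F(\omega))>u\}$ has probability at least $1/N$, then
\eqref{eq:below} forces $u\le C_\Omega\sqrt\delta+o(1)$. This gives the second.
The last claim follows from \eqref{eq:ito} and \eqref{eq:grad}, because the
martingale term in \eqref{eq:ito} is $O(\sqrt N)$ in $L^2$.
\end{proof}

\section{A batch of new patterns}\label{sec:cavity}

Let $\Delta(\omega)=\max_{0\le j\le k}(\zeta_{j+1}-\zeta_j)$. We take $\delta N$
to be an integer, which changes $\delta$ by $O(1/N)$.

\begin{lemma}[Cavity estimate]\label{lem:cavity}
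Let $S$ be $\delta^2$-regular for $b$, and let
$b^+(x)=b(x)+\sum_{a\le\delta N}f(\ip{g^a}x)$, with fresh patterns. With high
probability, for all $\omega\in\Omega$,
\[
 \bigl|F_{S,b^+}(\omega)-F_{S,b}(\omega)-\delta V(Z^\omega)\bigr|
 \le\delta\bigl(2\Delta(\omega)+C_\Omega\sqrt\delta\bigr),
\]
where $Z^\omega$ is built from $(S,b)$.
\end{lemma}

\begin{proof}
By a $\delta^2$-net and \eqref{eq:lip}, it is enough to treat one $\omega$. Add
the patterns one at a time. Each changes $\Phi_0(0)$ by at most $1$. By Azuma's
inequality it suffices to prove the following: whenever
$\|b'-b\|_\infty\le\delta N$, adding one pattern $g$ to $b'$ changes
$\Phi_0(0)$, in expectation, by $V(Z^\omega)$ up to an error
$2\Delta+C_\Omega\sqrt\delta$.

We work under the Gibbs strategy for $b'$, with $g$ independent of it, and drop
the primes on $m_t$, $h_t$ and $\Sigma_t$. The quantities $Z=Z^\omega$,
$\varrho_j$ and $\bar\varrho_j$ still refer to $b$. The symbol $o_P(1)$ denotes
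convergence to zero in probability, uniformly in $S$ and $b'$.

\emph{Good times.} By \eqref{eq:cov}, choose $t_j\in(j-1,j)$ with
$\E\|\Sigma_{t_j}\|_{\rm F}^2=O(1/N)$. Put $\mu_j=m_{t_j}$, $\mu_{k+1}=x$ and
$R_j=1-|\mu_j|^2$. For $t<t'$,
\begin{equation}\label{eq:pyth}
 |m_{t'}|^2-|m_t|^2=|m_{t'}-m_t|^2+2\ip{m_t}{m_{t'}-m_t},
 \qquad \E\ip{m_t}{m_{t'}-m_t}^2\le\E\|\Sigma_t\|_{\rm F},
\end{equation}
and the same is true with $x$ in place of $m_{t'}$. So, up to $o_P(1)$,
$|\mu_j|^2$ lies between the averages of $|m_t|^2$ over the two adjacent
levels. By \eqref{eq:average}, with probability $1-o(1)$,
\[
 \varrho_{j+1}-\gamma\le R_j\le\varrho_{j-2}+\gamma\quad\text{for all }j,
 \qquad\gamma=C_\Omega\sqrt\delta .
\]
On this event, the slopes of $Z$ satisfy
\begin{equation}\label{eq:slope}
 \frac12\int_{R_{j+1}}^{R_j}|Z'-\zeta|\le\Delta(R_j-R_{j+1})+\beta\gamma+o_P(1),
 \qquad\zeta\in\{\zeta_j,\zeta_{j+1}\}.
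\end{equation}
This includes $j=0$, with $R_0=1$.

\emph{Gaussian increments.} Fix $1\le j\le k$, put $v=\mu_{j+1}-\mu_j$, and let
$G$ be bounded and uniformly continuous. We claim that
\begin{equation}\label{eq:projection}
 \E\bigl[G(R_{j+1},\ip g{\mu_{j+1}})-G(R_{j+1},\ip g{\mu_j}+|v|z)
 \bigm|\cF_{t_j},g\bigr]=o_P(1),
\end{equation}
where $z$ is an independent standard Gaussian. We use the second moment
argument of \cite{df}. Take a conditionally independent copy $v'$ of $v$, square
the left side, and integrate over $g$ first. The resulting integrand is a
continuous function of the Gram matrix of $(\mu_j,v,v')$. It vanishes when
these vectors are orthogonal. Moreover
$\E\ip v{v'}^2\le\E\|\Sigma_{t_j}\|_{\rm F}^2$ and
$\E\ip v{\mu_j}^2\le\E\|\Sigma_{t_j}\|_{\rm F}$. This proves
\eqref{eq:projection}. By \eqref{eq:pyth}, $|v|^2=R_j-R_{j+1}+o_P(1)$.

\emph{Backward induction.} Let $X_t\in[-1,1]$ be the change in $\Phi_t$ caused
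by the new pattern, evaluated at $h_t$, and put $X_{t_{k+1}}=f(\ip gx)$. Given
$g$, the process $e^{\zeta_jX_t}$ is a martingale on $[j-1,j]$, and
$X_k=\E_\beta[X_{t_{k+1}}\mid\cF_k,g]$. Since $\E_\zeta$ is monotone in
$\zeta$,
\[
 \E_{\zeta_j}[X_{t_{j+1}}\mid\cF_{t_j},g]\le X_{t_j}
 \le\E_{\zeta_{j+1}}[X_{t_{j+1}}\mid\cF_{t_j},g].
\]
Let $\psi$ be as in Lemma~\ref{lem:oneD}(ii). We claim that
\[
 |X_{t_j}-\psi(R_j,\ip g{\mu_j})|\le\Delta R_j+(k+1-j)\beta\gamma+o_P(1).
\]
This holds for $j=k+1$. To pass from $j+1$ to $j$, use \eqref{eq:projection}
with $G(r,y)=\exp\zeta(\psi(r,y)\pm\Delta r)$, taking $\zeta=\zeta_{j+1}$ for
the upper bound and $\zeta=\zeta_j$ for the lower bound. Then integrate over $z$
by \eqref{eq:psi} and \eqref{eq:slope}. All variables are bounded, so the
exceptional events contribute $o_P(1)$.

Finally, $X_0=\E_{\zeta_1}[X_{t_1}\mid g]$ is within $\zeta_1/2$ of
$\E[X_{t_1}\mid g]$. Given $\mu_1$, the variable $\ip g{\mu_1}$ is centered
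Gaussian with variance $1-R_1$. One more use of \eqref{eq:psi} and
\eqref{eq:slope}, with $\zeta=0$, gives
$|\E X_0-\psi(1,0)|\le2\Delta+(k+1)\beta\gamma+o(1)$.
\end{proof}

\section{The potential in reciprocal coordinates}\label{sec:potential}

Fix $\eta\in(0,\frac12)$. There are finitely many smooth functions
$Z_1,\ldots,Z_L$ on $[0,1]$ with
\[
 Z_l(0)=0,\qquad Z_l'(0)=\beta,\qquad Z_l'(1)=0,\qquad Z_l''<0,
\]
such that every concave nondecreasing $Z$ with $0\le Z(\rho)\le\beta\rho$
satisfies
\begin{equation}\label{eq:family}
 (1-\eta)Z\le Z_l\le Z+\eta\quad\text{for some }l .
\end{equation}
Indeed, these $Z$ form a compact set in the uniform norm. For each $Z^0$ in a
finite $\eta/4$-net, approximate the derivative of
$\min(\beta\rho,Z^0+\eta/2)$ in $L^1$ by a smooth function with negative
derivative and endpoint values $\beta$ and $0$. The minimum is linear near zero,
so concavity makes the ratio of the two primitives uniformly close to one.

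For $w$ in the probability simplex, define $1/Z_w=\sum_lw_l/Z_l$. The harmonic
mean is concave and increasing, so $Z_w$ has the four properties displayed
above. They persist for $w$ in a compact convex neighborhood $\cW$ of the
simplex within the hyperplane $\sum_lw_l=1$. Put $V_l=V(Z_l)$.

Let $r_j=1-j/(k+1)$. To $\sigma\in[\sigma_0,\infty)^k$ and $w\in\cW$ attach the
parameter $\omega(\sigma,w)$ and the intercepts $I^w_j$ given by
\[
 s_j=\frac{\sigma_jr_j}{Z_w(r_j)},\qquad\zeta_j=Z_w'(r_j),\qquad
 I_j^w=Z_w(r_j)-\zeta_jr_j .
\]
For $\tau\in[0,\bar\alpha]$ and a small $\nu>0$, define
\begin{align*}
 J(\sigma,w)&=\widetilde F_{S,b}(\omega(\sigma,w))-\frac12\sum_js_j^2I_j^w
   +\tau\sum_lw_lV_l+\nu|w|^2-\frac\nu2|\sigma|^2,\\
 \cJ(S,b,\tau)&=\max_\sigma\min_wJ(\sigma,w),\qquad
 U(b,\tau)=\min_{\mathcal S}\max_{S\in\mathcal S}\cJ(S,b,\tau).
\end{align*}
Here $w$ ranges over the simplex, and $\mathcal S$ over partitions of $T$ into
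at most $N$ parts. The variable $\tau$ is the density of patterns not yet
added. A \emph{saddle} is a pair $(\sigma,w)$ in which $\sigma$ attains the
maximum and $w$ attains the corresponding minimum.

We distinguish three kinds of constants. A constant $C$ depends only on
$\bar\alpha$. A constant $C_*$ may also depend on $H,\beta,\eta,\nu$, but not on
$k$ or $\sigma_0$. A constant $C_\Omega$ may depend on all of these. We take
$\sigma_0$ sufficiently small in terms of $k$.

By \eqref{eq:control}, $-C\le\widetilde F\le C+|s|$. So saddles exist and
satisfy $|\sigma|\le C_*$. Let $\Omega$ be the set of all $\omega(\sigma,w)$
with $\sigma$ in this range and $w\in\cW$. Then $\Delta\le C_*/k$ on $\Omega$.

The reason for these coordinates is that $s_j$, $\zeta_js_j^2$ and $s_j^2I_j^w$
are all linear in $1/Z_w$, and hence in $w$. By \eqref{eq:control},
\begin{equation}\label{eq:convex}
 w\mapsto J(\sigma,w)-\nu|w|^2\text{ is convex on }\cW,\text{ for every }S.
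\end{equation}
Also, $r/Z_w(r)$ and $Z_w'(r)/Z_{w'}'(r)$ are smooth in $(r,w,w')$ up to $r=0$
and $r=1$. So the first two $w'$-derivatives of $\omega(\sigma,w')$ have
$\|\cdot\|_{\omega(\sigma,w)}$-norm at most $C_*$. If $S$ is $\iota$-regular,
then \eqref{eq:regular} and the bound $|\nabla F\cdot v|\le C_0\|v\|_\omega$
give
\begin{equation}\label{eq:semiconcave}
 J(\sigma,w')\le J(\sigma,w)+\nabla_wJ(\sigma,w)\cdot(w'-w)+C_*|w'-w|^2+\iota .
\end{equation}

Let $s_j^l,\zeta_j^l,I_j^l$ be the values at the $l$th vertex of the simplex.
For the Gibbs strategy at $\omega(\sigma,w)$, put
\begin{equation}\label{eq:Al}
 A_l=\sum_j\Bigl(s_j^l\chi_j
 -\tfrac12(s_j^l)^2(I_j^l+\zeta_j^l\bar\varrho_j)\Bigr)
 \le\frac12\sum_j\frac{\chi_j^2}{Z_l(\bar\varrho_j)} .
\end{equation}
The inequality holds because $Z_l$ lies below its tangent at $r_j$. By
\eqref{eq:control},
\begin{equation}\label{eq:JA}
 J(\sigma,w)\le\frac{\max b}N+\frac H\beta+\sum_lw_l(A_l+\tau V_l)+\nu,
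\end{equation}
and $\nabla_wJ=(A_l+\tau V_l+2\nu w_l)_l$. At a saddle we therefore have
\begin{equation}\label{eq:wopt}
 \sum_iw_i(A_i+\tau V_i)\le A_l+\tau V_l+2\nu\qquad\text{for every }l .
\end{equation}

The next lemma says that, at a saddle, the true cost of a pattern is close to
the cost charged for it in $J$.

\begin{lemma}[Balance at a saddle]\label{lem:balance}
Let $\tau\ge\tau_0$, where $\tau_0\in(0,1)$. For any $S$ and $b$, at any
saddle,
\[
 \Bigl|V(Z^\omega)-\sum_lw_lV_l\Bigr|
 \le e_1:=\frac{C(\eta+\nu)}{\tau_0}+\beta^2\nu+\frac{C_*}k .
\]
\end{lemma}

\begin{proof}
The inner minimizer is unique, so the envelope theorem applies to the maximum
over $\sigma$. By \eqref{eq:grad},
\[
 \partial_{\sigma_j}J
 =\sigma_j\bigl\{r_j^2Z_w(r_j)^{-2}(I_j-I_j^w)-\nu\bigr\}.
\]
Hence $I_j\le I_j^w+\beta^2\nu$ for every $j$, and $I_j\ge I_j^w$ unless
$\sigma_j=\sigma_0$. The first fact gives $Z^\omega\le Z_w+\beta^2\nu+C_*/k$.
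Lemma~\ref{lem:oneD}(i) then bounds $V(Z^\omega)$ from above as required.

For the other direction put $A=\frac12\sum_j\chi_j^2/Z^\omega(\bar\varrho_j)$.
By \eqref{eq:grad} and the second fact,
\[
 \sum_iw_iA_i=A+\frac12\sum_js_j^2(I_j-I_j^w)\ge A-\nu,
\]
since $\sigma_0$ is small. With \eqref{eq:Al} and \eqref{eq:wopt}, for every
$l$,
\[
 A+\tau\sum_iw_iV_i\le\frac12\sum_j\frac{\chi_j^2}{Z_l(\bar\varrho_j)}
 +\tau V_l+3\nu .
\]
First choose $l$ by applying \eqref{eq:family} to $\beta\rho$. Then
\eqref{eq:entropy} gives $A\le C$. Next choose $l$ by applying
\eqref{eq:family} to $Z^\omega$. The right side is then at most
$(1+2\eta)A+\tau V(Z^\omega)+\tau\eta+3\nu$. Cancel $A$ and divide by $\tau$.
\end{proof}

\begin{lemma}[Cost of a new partition]\label{lem:pinch}
Let $S$ be $\iota$-regular for $b$, with saddle $(\sigma,w)$ for $(b,\tau)$. Let
$t\ge\iota$ be small. Suppose that $b',\tau'$ and $c\in\R$ satisfy
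\[
 |J_{S,b',\tau'}(\sigma,w')-J_{S,b,\tau}(\sigma,w')-c|\le t
 \qquad(w'\in\cW,\ |w'-w|\le\sqrt t).
\]
Then $U(b',\tau')\ge\cJ(S,b,\tau)+c-C_*t$ for large $N$.
\end{lemma}

\begin{proof}
Write $J=J_{S,b,\tau}(\sigma,\cdot)$. Take any partition of $T$ into at most $N$
parts. By \eqref{eq:part}, some part meets $S$ in a set $S'$ for which
$J'=J_{S',b',\tau'}(\sigma,\cdot)$ satisfies $J'(w)\ge J(w)+c-2t$. By
monotonicity in the set and \eqref{eq:semiconcave},
\[
 J'(w')\le J(w)+c+\nabla J(w)\cdot(w'-w)+C_*t\qquad(|w'-w|\le\sqrt t).
\]
Since $J'$ is convex, $|\nabla J'(w)-\nabla J(w)|\le C_*\sqrt t$ along the
hyperplane. On the simplex, $\nabla J(w)\cdot(w'-w)\ge0$. So \eqref{eq:convex}
gives, for every $w'$ in the simplex,
\[
 J'(w')\ge J'(w)-C_*\sqrt t\,|w'-w|+\nu|w'-w|^2\ge J'(w)-C_*t .
\]
The part containing $S'$ thus has the required value of $\cJ$.
\end{proof}

\begin{lemma}[Conservation of the potential]\label{lem:conserve}
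For all sufficiently large fixed $k$, with high probability,
\[
 |\mathrm{OPT}-U(0,\alpha)|\le C(H/\beta+\tau_0+\nu+e_1)+C_*/k .
\]
\end{lemma}

\begin{proof}
Let $b$ be the sum of $f(\ip{g^a}x)$ over the patterns already added, and
condition on them. Let $b^+$ include $\delta N$ more, and suppose that
$\tau-\delta\ge\tau_0$. Take a $\delta^2$-regular partition for $b$ from
Lemma~\ref{lem:partition}. We show that, with high probability,
\begin{equation}\label{eq:step}
 |U(b^+,\tau-\delta)-U(b,\tau)|
 \le\delta\bigl(e_1+C_*/k+C_\Omega\sqrt\delta\bigr).
\end{equation}
Let $J$ and $J^+$ be the old and new objectives on a part $S$. By
Lemma~\ref{lem:cavity}, simultaneously on all parts,
\begin{equation}\label{eq:increment}
 \Bigl|J^+-J-\delta\Bigl(V(Z^\omega)-\sum_lw_lV_l\Bigr)\Bigr|
 \le\delta\bigl(C_*/k+C_\Omega\sqrt\delta\bigr).
\end{equation}
The function $Z^\omega$ changes by at most $C_\Omega\sqrt\delta$ if $w$ moves by
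$C_*\sqrt\delta$, by \eqref{eq:lip}. The same holds if $b$ is replaced by
$b^+$, by Lemma~\ref{lem:phase}.

For the lower bound in \eqref{eq:step}, choose a part with
$\cJ(S,b,\tau)\ge U(b,\tau)$. At its saddle, \eqref{eq:increment} and
Lemma~\ref{lem:balance} verify the hypothesis of Lemma~\ref{lem:pinch}, with
$c\ge-\delta e_1$ and $t=\delta(C_*/k+C_\Omega\sqrt\delta)$.

For the upper bound, take any part $S$ and a saddle $(\sigma,w^+)$ of $J^+$. Let
$w$ minimize $J(\sigma,\cdot)$. Since $|J^+-J|\le2\delta$, \eqref{eq:convex}
gives $|w-w^+|\le C_*\sqrt\delta$. Apply Lemma~\ref{lem:balance} to $b^+$ at
$(\sigma,w^+)$, and then \eqref{eq:increment} at $(\sigma,w)$. This yields
\[
 \cJ(S,b^+,\tau-\delta)\le J^+(\sigma,w)
 \le\cJ(S,b,\tau)+\delta\bigl(e_1+C_*/k+C_\Omega\sqrt\delta\bigr).
\]
Lemma~\ref{lem:pinch} with $(b',\tau')=(b,\tau)$ gives
$\cJ(S,b,\tau)\le U(b,\tau)+C_*\delta^2$. Our partition is admissible in the
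definition of $U(b^+,\tau-\delta)$, so \eqref{eq:step} follows.

Iterate \eqref{eq:step} from $\tau=\alpha$ until $\tau<\tau_0+\delta$. The
remaining patterns change $\mathrm{OPT}$ by at most $\tau$. Moreover,
\[
 |U(b,\tau)-N^{-1}\max b|\le3H/\beta+\tau+\nu .
\]
For the upper estimate, use \eqref{eq:JA}, \eqref{eq:Al} and
\eqref{eq:entropy} at a vertex with $Z_l\ge(1-\eta)\beta\rho$. For the lower
one, take all $\sigma_j=\sigma_0$, and let $x=u$ be a maximizer of $b$ in
\eqref{eq:control}. Finally choose $\delta$ small in terms of $\Omega$ and
$\tau_0$.
\end{proof}

\section{From the potential to strategies}\label{sec:strategies}

By Lemma~\ref{lem:oneD}(iii) there is a function $\pi(r)$, tending to zero as
$r\to0$, with the following property. For $\alpha\le\bar\alpha$, moving the
atoms of a measure of mass at most $2$ by at most $2r$ changes $\sE_\alpha$ by
at most $\pi(r)$. Moving atoms toward $0$, or adding mass, never decreases
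$\sE_\alpha$.

\begin{lemma}[Strategies bound the potential from below]\label{lem:fromstrategy}
Fix $n$ and $c,r\in(0,1)$, and let $k\ge2/r$. If an $n$-round strategy has
$\PP(\sE_\alpha(\fa)\ge e)\ge c$, then for large $N$
\[
 U(0,\alpha)\ge e-\pi(r)-C\nu/r^2-C_*/(kr^2).
\]
\end{lemma}

\begin{proof}
Fix a partition of $T$ into at most $N$ parts, and a small $\iota>0$. By
pigeonhole there are a part $S$ and an event $A$ of probability at least
$c'/N$, with $c'=c'(n,c,\iota)$, having the following properties. On $A$ we have
$x\in S$, and $(\ip x{\xi_i}/\sqrt N,\rho_i)_{i\le n}$ is within $\iota$ of a
fixed vector $(\hat\chi_i,\hat\rho_i)_{i\le n}$. This vector satisfies
$\sum\hat\chi_i^2\le2$ and
$\sE_\alpha(\sum\hat\chi_i^2\delta_{\hat\rho_i})\ge e$. Fix a value of the seed
for which $A$ still has probability at least $c'/N$.

Let $\xi\mapsto\tilde\xi$ be the increasing triangular map from Gaussian measure
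to its conditioning on $A$. Then $\tilde\xi_i$ depends only on
$\xi_1,\ldots,\xi_i$, and $\E|\tilde\xi-\xi|^2\le2\log(N/c')$ by Talagrand's
argument \cite{talagrand}. Run the strategy on $\tilde\xi$. Now $x\in S$ almost
surely, and $(\E\ip x{\xi_i}/\sqrt N)_i$ is within $\iota+o(1)$ of $\hat\chi$.
Predicting $0$ whenever $\hat\rho_i+\iota\ge1$, we also have
$|x-m_{i-1}|^2\le\hat\rho_i+\iota$. By reusing earlier predictions, we may
assume that $\hat\rho_i$ is nonincreasing.

Assign round $i$ to the level $j$ whose $r_j$ is nearest to
$\max(\hat\rho_i,r)$. Let $\tilde\chi_j^2$ be the sum of $\hat\chi_i^2$ over the
rounds in level $j$. Take $W_j-W_{j-1}$ to be the sum of
$\hat\chi_i\xi_i/\tilde\chi_j$ over these rounds, and let $u_t$ on this level be
the prediction made before the first of them. If $\tilde\chi_j=0$, use a fresh
Gaussian and $u_t=0$. The remaining Gaussian components serve as a seed.

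Put $\sigma_j=\max(\tilde\chi_j/r_j,\sigma_0)$, so that $|\sigma|^2\le C/r^2$
and $|s_j-\tilde\chi_j/Z_w(r_j)|\le C_*\sigma_0$. If $\tilde\chi_j>0$, then
$|x-u_t|^2\le r_j+1/k+\iota$ on level $j$. For small $\iota$,
\eqref{eq:control} gives, for every $w$ in the simplex,
\[
 J_{S,0,\alpha}(\sigma,w)
 \ge\sum_lw_l\Bigl(\frac12\sum_j\frac{\tilde\chi_j^2}{Z_l(r_j)}
 +\alpha V_l\Bigr)-\frac{C\nu}{r^2}-\frac{C_*}{kr^2}.
\]
Each bracket is at least $\sE_\alpha(\sum\tilde\chi_j^2\delta_{r_j})$, as one
sees by testing with $Z_l+\epsilon$ and letting $\epsilon\to0$. This in turn is
at least $e-\pi(r)$.
\end{proof}

\begin{lemma}[The potential is attained by a strategy]\label{lem:tostrategy}
There is $n$, independent of $N$ and $T$, such that for large $N$ some
$n$-round strategy satisfies
$\E\,\sE_\alpha(\fa)\ge U(0,\alpha)-C(H/\beta+\eta+\nu)$.
\end{lemma}

\begin{proof}
Take an $\iota$-regular partition for $b=0$, a part $S$ with
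$\cJ(S,0,\alpha)\ge U(0,\alpha)$, and the Gibbs strategy at its saddle. The
measure $a=\sum_j\chi_j^2\delta_{\bar\varrho_j}$ has mass at most $1+o(1)$. By
\eqref{eq:Al}--\eqref{eq:wopt}, for every $l$,
\[
 \frac12\int\frac{\dd a}{Z_l}+\alpha V_l\ge U(0,\alpha)-H/\beta-3\nu .
\]
Let $Z\in\cZ$ nearly attain $\sE_\alpha(a)$, so that $\int\dd a/Z\le C$. Apply
\eqref{eq:family} to $\min(Z,\beta\rho)$. Then $V_l\le V(Z)+\eta$ and
$1/Z_l\le(1+2\eta)(1/Z+1/(\beta\rho))$. With \eqref{eq:entropy} we obtain
\[
 \sE_\alpha(a)\ge U(0,\alpha)-C(H/\beta+\eta+\nu).
\]

Now cut each level into $p$ equal intervals, so that $n=kp$. Use the normalized
increments of $W$ as the $\xi_i$, and the values of $m_t$ at the left endpoints
as predictions. The Brownian bridges and the randomness used to sample $x$ form
the seed. Let $\hat\chi_j=\ip x{W_j-W_{j-1}}/\sqrt N$, and let $\hat\rho_j$ be
the average of the $\rho_i$ in level $j$. Cauchy--Schwarz and concavity give
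\[
 \int\frac{\dd\fa}Z\ge\sum_j\frac{\hat\chi_j^2}{Z(\hat\rho_j)}
 \qquad(Z\in\cZ).
\]
By \eqref{eq:cov} and \eqref{eq:pyth},
$\int_0^k|\ip{x-m_t}{m_t}|\dd t=o_P(1)$. Lemma~\ref{lem:phase}, with $b'=b$ and
$\delta=\iota$, therefore shows that
\[
 \hat\chi_j=\frac{\ip{z_j}x}{\sqrt N}-\zeta_js_j\int_{j-1}^j\ip x{m_t}\dd t
 \qquad\text{and}\qquad\int_{j-1}^j|x-m_t|^2\dd t
\]
are within $C_\Omega\sqrt\iota$ of $\chi_j$ and $\bar\varrho_j$, respectively,
with probability $1-o(1)$. Freezing $m_t$ at the left endpoints changes the last
integral by at most $4/\sqrt p$ in $L^1$, because the squared increments of $m$
have total expectation at most one. Take $\iota$ small and $p$ large, and apply
Lemma~\ref{lem:oneD}(iii).
\end{proof}

\section{From approximate to exact solutions}\label{sec:exact}

The set $T$ is again an arbitrary closed subset of the sphere. Let $\Psi$ be the
standard Gaussian upper tail. The first lemma is a variant of Neeman's
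inequality \cite{neeman} in which negative correlations are allowed.

\begin{lemma}[Separated points hit their targets]\label{lem:hit}
Let $S\subset S^{N-1}$ be finite, with $|\ip xy|\le q<1$ for distinct points.
Let $K_x\subset\R^M$ be Borel sets with Gaussian measure in $[\Psi(r),1)$, and
let $G$ be a standard Gaussian $M\times N$ matrix. Then
\[
 \PP(Gx\notin K_x\text{ for all }x\in S)
 \le\PP\bigl(\max_{x\in S}X_x\le r+1\bigr),
\]
where the $X_x$ are jointly Gaussian and standard, with all correlations equal
to $q$.
\end{lemma}

\begin{proof}
Let $G_t$ be a matrix Brownian motion with $G_1=G$. Define $y_x(t)$ by
$\PP(Gx\in K_x\mid G_t)=\Psi(-y_x(t))$. The left side is a martingale, so
$\mathrm dy_x=\ip{v_x}{\mathrm dG_t\,x}+\frac12y_x|v_x|^2\dd t$ for an adapted
$v_x$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on
$(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\Gamma(Y)=\prod_x\vartheta(Y_x)$
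and $Y=y(t)+X$. Substituting $y_x=Y_x-X_x$ and integrating by parts in $X$, we
find that $\E_X\Gamma(Y)$ has drift
\[
 \frac12\E_X\Bigl[\sum_x|v_x|^2Y_x\partial_x\Gamma
 +\sum_{x\ne x'}\bigl(\ip x{x'}\ip{v_x}{v_{x'}}-q|v_x|^2\bigr)
 \partial_x\partial_{x'}\Gamma\Bigr].
\]
The first sum is nonpositive. So is the second, after symmetrizing in $x,x'$,
because the mixed derivatives are nonnegative. Thus $\E_X\Gamma(Y)$ is a bounded
nonnegative supermartingale. If every target is missed, it tends to $1$ as
$t\to1$. Finally, $y_x(0)\ge-r$.
\end{proof}

\begin{lemma}[Removing the violations]\label{lem:round}
Fix $\kappa\in\R$, $\mu>0$ and $\varepsilon\in(0,1)$, and let
$1\le M\le\bar\alpha N$. Suppose that, with probability at least $\frac12$, some
$x\in T$ has margin $\kappa+\mu$ on all but $o(N)$ of the first
$M+\lfloor2\varepsilon N\rfloor$ patterns. Then $\PP(M_\kappa(T)\ge M)\to1$.
\end{lemma}

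\begin{proof}
For a matrix $G$ write $\ell_G(x)=|((\kappa+\mu)\mathbf 1-Gx)_+|$. There are
$e^{o(N)}$ choices for the violated rows. By exchangeability, the first
$M+\lfloor\varepsilon N\rfloor$ patterns can therefore all be stored at margin
$\kappa+\mu$ with probability at least $e^{-o(N)}$. The function
$\min_T\ell_G$ is $1$-Lipschitz in $G$. Gaussian concentration gives
$t_N=o(\sqrt N)$ such that, for the matrix of these patterns, this minimum is at
most $t_N$ with high probability.

Let $G_0$ consist of the first $M$ rows and $G'$ of the other
$\lfloor\varepsilon N\rfloor$. Put $S=\{x\in T:\ell_{G_0}(x)\le t_N\}$. Let
$S_0\subset S$ be maximal subject to $|x\pm y|\ge c$ for distinct points. We
claim that $|S_0|>e^{cN}$ with high probability, for a small $c>0$. Indeed,
there is $c_1>0$ such that each fixed unit vector $x$ has
$\ell_{G'}(x)\ge c_1\sqrt N$, except with probability $e^{-c_1N}$. Also
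$\|G'\|_{\rm op}\le3\sqrt N$ with high probability. If $c=c_1/6$ and
$|S_0|\le e^{cN}$, a union bound over $\pm S_0$ shows that
$\ell_{G'}\ge c_1\sqrt N/2$ on $S$ with high probability. This is incompatible
with the conclusion of the preceding paragraph, which proves the claim.

Let $G_1$ be an independent copy of $G_0$. Then
$G=\sqrt{1-\delta}\,G_0+\sqrt\delta\,G_1$ is standard Gaussian. Take $\delta$
small enough that $\sqrt{1-\delta}(\kappa+\mu)\ge\kappa+\mu/2$, and condition on
$G_0$. For $x\in S_0$, the constraint $Gx\ge\kappa\mathbf 1$ holds whenever
$G_1x$ lies in a certain translate of $[-\mu/(2\sqrt\delta),\infty)^M$, by a
vector of length at most $t_N/\sqrt\delta$. A translation changes $\Psi^{-1}$ of
the Gaussian measure by at most its length. So these targets have measure at
least $\Psi(r)$, where $r=c_\delta\sqrt N+o(\sqrt N)$ and $c_\delta\to0$ as
$\delta\to0$. Apply Lemma~\ref{lem:hit} with $q=1-c^2/2$. With high probability
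$\max_{S_0}X_x\ge\frac12c^{3/2}\sqrt N$, which exceeds $r+1$ when $\delta$ is
small.
\end{proof}

\section{Assembly}\label{sec:assembly}

\emph{Ground states.} We prove Theorem~\ref{thm:energy}. Replace $T$ by a
$\theta$-net contained in it, so that $H=\log(3/\theta)$. With high probability
this changes $\mathrm{OPT}$ by at most $C\theta$. Rounding the final point of a
strategy to the net changes each $\rho_i$ by at most $2\theta$. With high
probability it changes the vector $(\ip x{\xi_i}/\sqrt N)_i$ by at most
$2\theta$ in Euclidean norm. By Lemma~\ref{lem:oneD}(iii), the effect on
$\sE_\alpha(\fa)$ tends to zero with $\theta$, uniformly in $n$.

Choose the parameters in the order
\[
 \theta,\quad r,\quad\tau_0,\quad\beta,\quad\eta,\quad\nu,\quad k,\quad\sigma_0,
\]
with $\beta$ and $k$ large and the others small. This makes every error in
Lemmas~\ref{lem:conserve}, \ref{lem:fromstrategy} and \ref{lem:tostrategy} as
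small as we wish. The first two of these lemmas give the last assertion of the
theorem. Since $\sE_\alpha(\fa)$ is bounded, it exceeds its mean minus
$\varepsilon$ with probability bounded below. So that assertion implies the
lower bound on $\mathrm{OPT}$. Lemmas~\ref{lem:conserve} and
\ref{lem:tostrategy} give the upper bound for one value of $n$, and additional
rounds can only increase the supremum.

\medskip
We turn to Theorem~\ref{thm:main}. It suffices to treat an arbitrary sequence
of sets $T=T_N$, with $\varepsilon<1$. By \eqref{eq:price},
$\alpha_n(T)\le2/d_\kappa^2$ for large $N$, so we take
$\bar\alpha=2/d_\kappa^2+4$. The same bound shows that profiles of mass greater
than $2$ contribute $o(1)$ to $\E\,\sC_\kappa(\fa)$.

\medskip
\emph{Upper bound.} Let $f(y)=-\min\{1,(\kappa-y)_+\}$, so that
$\sE_\alpha\le0$. For fixed $Z\in\cZ$,
\begin{equation}\label{eq:hard}
 \limsup_{u\downarrow0}u^{-1}V(Z/u)\le-\tfrac12\sP_\kappa(Z).
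\end{equation}
Indeed, near-maximizers $D_u$ of $u^{-1}\E f(B_1+D)-\frac12\|D\|_Z^2$ are
bounded in $L^2$ and satisfy $\E f(B_1+D_u)\to0$. Hence
$\E(\kappa-B_1-D_u)_+\to0$. Every weak limit is therefore admissible for
$\sP_\kappa$, and the norm is weakly lower semicontinuous.

By \eqref{eq:hard}, $\sC_\kappa(a)<\alpha$ implies $\sE_\alpha(a)<0$. By
Lemma~\ref{lem:oneD}(iii) and compactness there is $c>0$ such that
$\sE_\alpha(a)\le-c$ whenever $a$ has mass at most $2$, $\alpha\le\bar\alpha$
and $\sC_\kappa(a)\le\alpha-\varepsilon$. Let
$M=\lceil(\alpha_n(T)+2\varepsilon)N\rceil$ and $\alpha=M/N$. By Markov's
inequality, every $n$-round strategy has
$\sC_\kappa(\fa)\le\alpha-\varepsilon$ with probability at least
$\varepsilon/\bar\alpha$. Thus
$\sup\E\,\sE_\alpha(\fa)\le-c\varepsilon/\bar\alpha+o(1)$. The constant does not
depend on $n$. For large $n$, Theorem~\ref{thm:energy} gives $\mathrm{OPT}<0$
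with high probability, and so $M_\kappa(T)<M$.

\medskip
\emph{Lower bound.} Fix $n$ and let
$M=\lfloor(\alpha_n(T)-5\varepsilon)N\rfloor$, which we may assume is positive.
Put $\alpha=(M+\lfloor2\varepsilon N\rfloor)/N$. With probability bounded below,
a nearly optimal strategy has mass at most $2$ and
$\sC_\kappa(\fa)\ge\alpha+\varepsilon$. By \eqref{eq:price}, on this event
$\sC_{\kappa+2\mu}(\fa)\ge\alpha$ for a small $\mu=\mu(\kappa,\varepsilon)>0$.

Let $f(y)=-\min\{1,(\kappa+2\mu-y)_+\}$. Then
$V\ge-\frac12\sP_{\kappa+2\mu}$, so $\sE_\alpha(\fa)\ge0$ on the same event. By
the last assertion of Theorem~\ref{thm:energy}, $\mathrm{OPT}\to0$ in
probability. An optimal point therefore has margin $\kappa+\mu$ on all but
$o(N)$ of the $\alpha N$ patterns. Lemma~\ref{lem:round} gives
$M_\kappa(T)\ge M$ with high probability. Since $\varepsilon$ was arbitrary,
Theorem~\ref{thm:main} follows. \qed

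\end{document}
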